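# Robustness Certificates for Prototype-Based and RBF Networks Beyond the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow prototype-based networks are attractive because their decisions can be both interpreted and certified. For Classification-by-Components (CBC) and RBF classifiers, the certificate of Saralajew et al. (2025) applies the triangle inequality to each component separately, and it can underestimate the robustness by an arbitrarily large factor. In this work, we replace it by a family of certified radii $\rho_\lambda$, $\lambda\ge1$. The first member is at least as large as their bound, and the family increases strictly to the exact robustness. We prove that each member can be approximated to any fixed relative accuracy in deterministic polynomial time, for arbitrary input dimension and arbitrary weights and temperatures. This holds for every $\ell_p$ norm with $1<p<\infty$ and for tangent distances of fixed subspace dimension. For the Euclidean norm, the exponent of our running time is optimal up to a constant factor under Gap-ETH. The range of $p$ is optimal as well. For $\ell_1$, the task is solvable in quasi-polynomial time but, under ETH, not in polynomial time. For $\ell_\infty$, every guarantee beyond that of the first member is NP-hard.

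## 1 Motivation and Context

A robustness certificate is a radius around an input within which the predicted class provably stays the same. Certificates for RBF classifiers are of two kinds: (1) fast bounds whose distance from the true radius is not controlled, and (2) convergent searches whose worst-case cost is exponential in the input dimension.

Saralajew et al. (2025) derived a bound of the first kind for CBC networks, which are RBF classifiers with probabilistic weights and negative reasoning. Their main theorem holds for every norm, and they extend it to Gaussian kernels and tangent distances. The resulting bounds can be loose. On MNIST at radius 1, their CBC with tangent distance has an empirical robust accuracy of 84.5% and a certified one of 0.0%.

The derivation loses in two places: (1) it simplifies the temperatures, weights, and constants, and (2) it lets one perturbation move all distances in their worst directions at once. The first loss is easy to remove. The second concerns the geometry of the norm. How much of it can be removed in polynomial time?

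We answer this question with the following contributions:

1. We define a hierarchy of certificates that dominates all three bounds of Saralajew et al. and converges to the exact robustness. Level $\lambda$ divides the worst-case looseness of the triangle inequality by $\lambda$.
2. We approximate every level in polynomial time for all $\ell_p$ norms with $1<p<\infty$ and for tangent distances, and in quasi-polynomial time for $\ell_1$.
3. We show, under standard complexity assumptions, that neither the Euclidean exponent nor the range of $p$ can be improved.

Section 2 reviews earlier work and Section 3 states the results. A discussion and a conclusion follow, and the appendix contains the proofs.

## 2 Review of Certificates for Distance-Based Classifiers

**Nearest prototype classifiers.** Saralajew, Holdijk, and Villmann (2020) certify these models by the hypothesis margin. Voráček and Hein (2022) give tighter bounds and classify the complexity of the exact radius. When distance and attack use the same norm, it is polynomial for $\ell_2$ and NP-hard for $\ell_1$ and $\ell_\infty$. The Euclidean algorithm relies on polyhedral decision regions, which CBC and RBF networks do not have.

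**Kernel classifiers.** Hein and Andriushchenko (2017) use local Lipschitz constants for Gaussian kernels. Ranzato and Zanella (2019) use interval and affine arithmetic. Neither method comes with a polynomial-time refinement of guaranteed quality. The branch-and-bound method of Patane et al. (2022) converges, but it subdivides the input space. Lee et al. (2021) approximate the mode of a high-dimensional Gaussian kernel density estimate, where the weights are positive and there is no perturbation constraint. To our knowledge, no polynomial-time approximation scheme was known for certifying CBC or RBF networks.

**Techniques that we build on.** Our hierarchy is an exact penalty formulation in the sense of Clarke (1983). Ben-David and Simon (2000) showed that a margin can make an NP-hard geometric problem tractable, and Zhang (2002) covers linear function classes by perceptron runs. Representing a Euclidean residual by its length alone appears in Sohler and Woodruff (2018). Ivanov, Jung, and Naszódi (2026) prove dimension-free VC bounds for $L_p$ balls with a margin.

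Certification requires an efficiently computable cover that consists of actual inputs. Its error must also be small relative to the perturbation, however far away the components are. Constructing such a cover in $\ell_p$ is our main technical step.

## 3 A Hierarchy of Certificates for CBC Networks

**Review of the CBC bound.** There are $K\ge2$ components. For $z\in\mathbb R^n$, the distance $d_k(z)$ to component $k$ is either $\|z-w_k\|$ or the tangent distance, which is the Euclidean distance to an affine subspace of dimension at most $q$. Perturbations are measured in the same norm, so each $d_k$ is 1-Lipschitz. We call $d(z)=(d_1(z),\dots,d_K(z))$ the *profile* of $z$.

Component $k$ is detected with probability $\varphi_k(d_k(z))$, where $\varphi_k(t)=\exp(-t^\nu/\sigma_k)$ and $\nu\in\{1,2\}$. With requiredness probabilities $r_{ck}$ and priors $b_{ck}$, class $c$ has the output
$$p_c(z)=\sum_k b_{ck}\big[r_{ck}\,\varphi_k(d_k(z))+(1-r_{ck})(1-\varphi_k(d_k(z)))\big].$$
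Let $x$ be correctly classified with label $y$. The probability gaps are $p_y(z)-p_c(z)=g_c(d(z))$, where
$$g_c(s)=B_c+\sum_k a_{ck}\,\varphi_k(s_k),\qquad a_{ck}=P_{ck}-N_{ck},\tag{1}$$
$$P_{ck}=r_{yk}b_{yk}+(1-r_{ck})b_{ck},\qquad N_{ck}=(1-r_{yk})b_{yk}+r_{ck}b_{ck},$$
and $B_c=\sum_k[(1-r_{yk})b_{yk}-(1-r_{ck})b_{ck}]$.

We call $z$ *misclassified* if some gap with $c\ne y$ is nonpositive, and we assume that such points exist. Let $\rho^*(z)$ be the distance from $z$ to the misclassified points. The exact robustness is $\rho^*=\rho^*(x)$.

Let $u_0$ be the smallest positive root, over $c\ne y$, of
$$u\mapsto B_c+\sum_k\big(P_{ck}e^{-u}-N_{ck}e^{u}\big)\varphi_k(d_k(x)).\tag{2}$$
Saralajew et al. prove $\rho^*\ge\delta$ with the following values of $\delta$:

- For $\nu=1$, it is $\sigma_{\min}u_0$. This is their main theorem.
- For $\nu=2$, it is the positive root of $3t^2+2\beta t=\sigma_{\min}u_0$, where $\beta=\max_kd_k(x)$.
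- For the tangent distance, these values are halved.

**Our extension of the bound.** Consider the closed set of misclassified profiles and the distance to it:
$$\mathcal M=\{s\in[0,\infty)^K:\min_{c\ne y}g_c(s)\le0\},\qquad \Delta(z)=\min_{s\in\mathcal M}\|s-d(z)\|_\infty .$$
This is the certificate of interval arithmetic. It can be computed by bisection, because $\Delta(z)\le t$ holds exactly when, for some $c\neq y$,
$$B_c+\sum_{a_{ck}>0}a_{ck}\,\varphi_k(d_k(z)+t)+\sum_{a_{ck}<0}a_{ck}\,\varphi_k\big((d_k(z)-t)_+\big)\le0 .$$
The function $\Delta$ vanishes exactly on the misclassified points, and
$$|\Delta(z)-\Delta(z')|\le\|d(z)-d(z')\|_\infty\le\|z-z'\|.\tag{3}$$

For $\lambda\ge1$, we define
$$\rho_\lambda=\min_{z\in\mathbb R^n}\big\{\|z-x\|+\lambda\,\Delta(z)\big\}.\tag{4}$$
Here the attacker first moves the input. It may then alter the distances independently of each other, but at $\lambda$ times the price.

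**Theorem 1.** *For every norm and for the tangent distance, with $\nu\in\{1,2\}$, the following hold.*

*(a) We have $\rho_1=\Delta(x)\ge\delta$. For the tangent distance, $\rho_1\ge2\delta$.*

*(b) We have $\rho_\lambda\le\min\{\rho^*,\lambda\rho_1\}$. The radius $\rho_\lambda$ increases strictly with $\lambda$ as long as it is below $\rho^*$, and it converges to $\rho^*$.*

*(c) If $\Delta(z)\ge\rho^*(z)/\kappa$ whenever $\|z-x\|<\rho^*$, then $\rho_\lambda\ge\min\{1,\lambda/\kappa\}\,\rho^*$.*

*(d) Suppose that, at every misclassified point closest to $x$, each vanishing gap is locally continuously differentiable with nonzero gradient. Then $\rho_\lambda=\rho^*$ for some finite $\lambda$.*

Hence every level $\lambda>1$ is strictly better than $\delta$, unless $\delta$ is already exact. The gain can be asymptotically as large as $\lambda$. Appendix A.2 gives Euclidean CBCs with equal temperatures for which $\rho_\lambda/\delta\to\min\{\lambda,\sqrt K\}$ and $\rho^*/\delta\to\sqrt K$.

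**Computing the certificates.** Problem (4) is nonconvex and $n$-dimensional. For $0<\varepsilon\le\lambda$, we call a number $R$ a *$(\lambda,\varepsilon)$-certificate* if
$$\frac{\rho_\lambda}{1+\varepsilon}\le R\le\rho^* .$$
Put $E=\lambda/\varepsilon$. All data are rational, and $L$ denotes the input length plus $|\log\Delta(x)|$. Irrational quantities are computed with polynomially many bits. We suppress these rounding errors, which affect only constants. The next theorem is our main result.

**Theorem 2.** *A $(\lambda,\varepsilon)$-certificate $R\ge\rho_1\ge\delta$ can be computed deterministically in the following time.*

| Distance | Running time |
|---|---|
| Euclidean, or tangent with fixed $q$ | $K^{O(E^2)}\,\mathrm{poly}(L)$ |
| $\ell_p$ with fixed $1<p<\infty$ | $K^{(2E)^{O(1)}}\,\mathrm{poly}(L)$ |
| $\ell_1$ | $(2nE)^{O(E^2\log K)}\,\mathrm{poly}(L)$ |

*The implied constants depend only on $q$ or $p$. The algorithm also returns a point $z$ with $\|z-x\|+\lambda\Delta(z)\le(1+\varepsilon)R$.*

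The returned point is almost adversarial. It lies within $(1+\varepsilon)R$ of $x$, and changing each of its distances by at most $(1+\varepsilon)R/\lambda$ causes a misclassification. Under the hypothesis of Theorem 1(c), the choice $\lambda=\kappa$ approximates the exact robustness within the factor $1+\varepsilon$.

**The limits of efficient certification.** Theorem 2 cannot be extended to all norms. In the following, ETH denotes the Exponential Time Hypothesis, and Gap-ETH is stated in Appendix C.

**Theorem 3.** *The following hold already for two-class CBCs with $\nu=1$ and positive reasoning only.*

*(a) For $\ell_\infty$, computing a $(\lambda,\varepsilon)$-certificate is NP-hard for all fixed $\lambda>1+\varepsilon$.*

*(b) For $\ell_2$, Gap-ETH implies that there are constants $c_1,E_0>0$ with the following property. For all fixed $\lambda\ge2$ and $\varepsilon$ with $E\ge E_0$, no algorithm computes a $(\lambda,\varepsilon)$-certificate in time $O(L^{c_1E^2})$.*

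*(c) For $\ell_2$, approximating $\rho^*$ within any constant factor is NP-hard.*

*(d) For $\ell_1$, ETH implies that there is an $\varepsilon_0>0$ such that no polynomial-time algorithm computes a $(2,\varepsilon_0)$-certificate.*

The threshold in (a) is sharp: for $\lambda\le1+\varepsilon$, the number $\rho_1$ is a certificate by Theorem 1(b). Part (b) matches the exponent $E^2$ of Theorem 2. Part (c) explains why the guarantee refers to $\rho_\lambda$ rather than to $\rho^*$.

**Final remarks.** Apart from the comparison with $\delta$, Theorems 1 and 2 allow arbitrary real coefficients in (1). They therefore cover unconstrained RBF networks and the original CBC, for which Saralajew et al. report no certificate. The algorithm uses only (3), the zero set of $\Delta$, and the ability to evaluate $\Delta$. Thus it also handles several reasoning concepts per class: compute $\Delta$ for each pair of concepts, maximize over the correct concepts, and minimize over the incorrect ones.

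## 4 Discussion and Limitations

Our results are theoretical, and we report no experiments. The first level costs one bisection. The higher levels use enumerations that are polynomial but large, especially for $p\ne2$, and we do not propose them as training losses. The hard instances of Theorem 3 have widely differing temperatures, so trained models may be easier to certify.

With a feature extractor, our radii hold in the latent space. Transferring them to the input space requires a Lipschitz bound for the extractor, as in Khan, Gehring, and Paaßen (2026).

## 5 Conclusion and Outlook

We extended the CBC robustness bound to a hierarchy that converges to the exact radius. Under ETH, this hierarchy has a polynomial-time approximation scheme in $\ell_p$ exactly when $1<p<\infty$. Under Gap-ETH, its Euclidean exponent is $\Theta(\lambda^2/\varepsilon^2)$. Open questions include the optimal exponent for $p\neq 2$, tangent subspaces of growing dimension, and pruning rules that make the Euclidean search practical.

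## Appendix A: Derivation of the Hierarchy

### A.1 Proof of Theorem 1

The objective in (4) is continuous and coercive, so it has a minimizer $z_\lambda$.

**(a)** By (3), $\|z-x\|+\Delta(z)\ge\Delta(x)$, with equality at $z=x$. Hence $\rho_1=\Delta(x)$.

Let $\delta_0$ be the value of $\delta$ before any halving, and let $s\geq 0$ satisfy $t:=\|s-d(x)\|_\infty<\delta_0$. The quantity $|s_k^\nu-d_k(x)^\nu|$ is at most $t$ for $\nu=1$ and at most $t^2+2\beta t$ for $\nu=2$. In both cases it is below $\sigma_{\min}u_0$. So there is a $u\in[0,u_0)$ with
$$e^{-u}\le\varphi_k(s_k)/\varphi_k(d_k(x))\le e^u\qquad\text{for all }k.$$
Each $g_c(s)$ is then at least the value of (2) at $u$, which is positive. Therefore $s\notin\mathcal M$, and $\Delta(x)\ge\delta_0$.

**(b)** Inserting a closest misclassified point, or $z=x$, into (4) gives the two upper bounds. Monotonicity is clear.

If $\rho_\lambda=\rho_{\lambda'}$ with $\lambda<\lambda'$, then evaluating both objectives at $z_{\lambda'}$ gives $\Delta(z_{\lambda'})=0$. Hence $\rho_\lambda=\|z_{\lambda'}-x\|\ge\rho^*$.

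Finally, $\|z_\lambda-x\|\le\rho_\lambda\le\rho^*$ and $\Delta(z_\lambda)\le\rho^*/\lambda$. As $\lambda\to\infty$, a subsequence therefore converges to a misclassified point $z_\infty$, and
$$\rho^*\le\|z_\infty-x\|\le\lim_{\lambda\to\infty}\rho_\lambda\le\rho^*.$$

**(c)** Put $t=\|z-x\|$. If $t\ge\rho^*$, the objective is at least $\rho^*$. Otherwise $\rho^*(z)\ge\rho^*-t$, so the objective is at least $t+(\lambda/\kappa)(\rho^*-t)\ge\min\{1,\lambda/\kappa\}\rho^*$.

**(d)** Suppose that $\rho_\lambda<\rho^*$ for all $\lambda$. Refine the subsequence from (b) so that the same gap $h=g_c\circ d$ is smallest at every $z_\lambda$. The function $\min_cg_c$ is Lipschitz, so $0<h(z_\lambda)\le C\Delta(z_\lambda)$ for a constant $C$. Thus $h(z_\infty)=0$.

By hypothesis, there is a unit direction in which $h$ decreases at rate at least $1/C'$ throughout a neighborhood of $z_\infty$. For large $\lambda$, moving from $z_\lambda$ in this direction reaches a misclassified point within distance $C'h(z_\lambda)$. If also $\lambda\ge CC'$, then
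$$\rho^*\le\|z_\lambda-x\|+CC'\Delta(z_\lambda)\le\rho_\lambda,$$
a contradiction. ∎

### A.2 An example with unbounded gain

Take $n=K=2m$, $x=0$, the Euclidean norm, $\nu=1$, and all $\sigma_k=1$. Let $w_k=e_k$ for $k\le m$ and $w_k=(1+2h)e_k$ for $k>m$, where $h>0$. Class $y$ averages the first $m$ detection probabilities, and class $c$ averages the others. Then $\delta=h$.

For small $h$ and $z$,
$$\Delta(z)=\Big(\tfrac12\ln\frac{p_y(z)}{p_c(z)}\Big)_+=\big(h+\langle v,z\rangle+O(\|z\|^2)\big)_+,$$
where $v=(1,\dots,1,-1,\dots,-1)/K$ has norm $K^{-1/2}$. The minimizer of (4) has norm at most $\lambda h$. Hence, for fixed $K$ and $\lambda$ and $h\to0$,
$$\rho_\lambda=h\min\{\lambda,\sqrt K\}+O(h^2),\qquad\rho^*=h\sqrt K+O(h^2).$$

## Appendix B: Derivation of the Algorithms

Put $d_0(z)=\|z-x\|$. A finite set $\mathcal N\subset\mathbb R^n$ is an *$(r,\eta)$-net* if every $z$ with $\|z-x\|\le r$ has a $z'\in\mathcal N$ with
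$$|d_k(z)-d_k(z')|\le\eta r\qquad(0\le k\le K).$$
The points $z$ and $z'$ may be far apart, which is why nets can be small in high dimension.

We first record two standard tools, then construct nets for each distance, and finally prove Theorem 2. In the constructions, we translate and scale so that $x=w_0=0$ and $r=1$. We assume $\eta\le1/4$ and write $H=\ln(2K+2)$.

### B.1 Two standard tools

**Lemma 4 (grid).** *Let $1\le p<\infty$ and $0<\gamma\le1$. The points of $\gamma n^{-1/p}\mathbb Z^n$ in the unit $\ell_p$ ball can be listed in time $(2/\gamma)^{O(n)}$. Rounding a point of the ball toward zero gives such a point within distance $\gamma$.*

*Proof.* The corresponding integer vectors have $\ell_1$ norm at most $n/\gamma$. There are at most $2^n\binom{n+\lfloor n/\gamma\rfloor}{n}$ such vectors. Rounding changes each coordinate by at most $\gamma n^{-1/p}$. ∎

**Lemma 5 (rounding; cf. Raghavan 1988).** *Let $Z_1,Z_2,\dots$ be finitely many independent variables with given finite distributions. For $1\le k\le M$, put $X_k=\sum_i(f_{ki}(Z_i)-\mathbb Ef_{ki}(Z_i))$. In deterministic polynomial time, one can find an outcome with*

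*(a) $\max_k|X_k|\le\sqrt{2V\ln2M}$, if $\sum_i\max|f_{ki}|^2\le V$ for all $k$;*

*(b) $\max_k|X_k|\le2\sqrt{\tau\ln2M}$, if $|f_{ki}|\le\tau$ and $\sum_i\mathbb E|f_{ki}(Z_i)|\le1$ for all $k$, and $\tau\ln2M\le1/4$.*

*Proof.* Fix the variables one at a time without increasing the conditional expectation of $\sum_k2\cosh(\theta X_k)$. This expectation is computable by independence.

In case (a), Hoeffding's lemma gives $\mathbb Ee^{\pm\theta X_k}\le e^{\theta^2V/2}$, and we take $\theta=\sqrt{2\ln(2M)/V}$. In case (b), the inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{\pm\theta X_k}\le e^{\theta^2\tau}$ for $\theta\le1/(2\tau)$, and we take $\theta=\sqrt{\ln(2M)/\tau}$. ∎

### B.2 Nets for the Euclidean and the tangent distance

**Lemma 6.** *For tangent distances with fixed $q\ge0$, an $(r,\eta)$-net can be computed in time $K^{O(\eta^{-2})}\mathrm{poly}(L)$. The case $q=0$ is the Euclidean distance.*

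*Proof.* Write $d_k(z)=\|\Pi_k(z-w_k)\|$, where $\Pi_k=I-W_kW_k^{\mathsf T}$ and $W_k$ has at most $q$ orthonormal columns. For $k=0$, let $\Pi_0=I$. Put $\gamma=\eta/(9+4\sqrt q)$ and $M=(K+1)(q+1)$.

For a point $u$, let $\Theta(u)$ consist of the columns of all $W_k$ and of the vectors $\Pi_k(u-w_k)/d_k(u)$ with $d_k(u)>0$. These are at most $M$ unit vectors. Define the symmetric polyhedron
$$Q(u)=\{v:|\langle v,e\rangle|\le\gamma\text{ for all }e\in\Theta(u)\}.$$

**Inside $2Q(u)$, only the length matters.** We have
$$d_k(u+v)^2=d_k(u)^2+\|v\|^2+2\langle\Pi_k(u-w_k),v\rangle-\|W_k^{\mathsf T}v\|^2 .$$
For $v\in2Q(u)$, the last two terms are at most $4\gamma d_k(u)$ and $2\sqrt q\gamma\|v\|$ in absolute value. Since $|a-b|\le|a^2-b^2|/b$ for $a\ge0$ and $b>0$, this gives
$$\Big|d_k(u+v)-\sqrt{d_k(u)^2+\|v\|^2}\Big|\le(4+2\sqrt q)\gamma.\tag{5}$$

**A perceptron tree.** Build a tree of depth $\lfloor\gamma^{-2}\rfloor$ with root $0$, in which the children of $u$ are $u\pm\gamma e$ for $e\in\Theta(u)$. Let $\|z\|\le1$. If $z-u\notin Q(u)$, then some child $u'$ satisfies $\|z-u'\|^2<\|z-u\|^2-\gamma^2$. Hence some node $u$ has $z-u\in Q(u)$ and $\|z-u\|\le1$.

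**A long vector for each node.** We compute $v_u\in2Q(u)$ that is at least as long as every $v\in Q(u)$ with $\|v\|\le1$.

If $n\ge2\gamma^{-2}\ln2M$, apply Lemma 5(a) to a uniform vector in $\{\pm n^{-1/2}\}^n$, with $V=1/n$. This gives a unit vector in $Q(u)$.

Otherwise, take the grid of Lemma 4 with accuracy $1/2$, which has $M^{O(\gamma^{-2})}$ points. For each grid point $\theta$, maximize $\langle\theta,\cdot\rangle$ over $Q(u)\cap[-1,1]^n$ by linear programming. Let $v_u$ be twice the longest maximizer found. For $v\ne0$ as above, the rounding $\theta$ of $v/\|v\|$ satisfies $\langle\theta,v\rangle\ge\|v\|/2$ and $\|\theta\|\le1$. Thus $\|v_u\|\ge\|v\|$.

**The net.** For each node $u$, output $u$ and the points $u+j\gamma v_u/\|v_u\|$ for integers $1\le j\le\min\{1,\|v_u\|\}/\gamma$. Given $z$, take its node $u$ and $j=\lfloor\|z-u\|/\gamma\rfloor$. Applying (5) to both points bounds the error by $2(4+2\sqrt q)\gamma+\gamma=\eta$. The tree has $(2M)^{O(\gamma^{-2})}$ nodes, which gives the running time. ∎

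### B.3 Nets for $\ell_p$ distances

**Lemma 7.** *For fixed $1<p<\infty$, an $(r,\eta)$-net can be computed in time $K^{\eta^{-O(1)}}\mathrm{poly}(L)$.*

We split a perturbation into two parts. One part lies in a box determined by a few components. The other barely overlaps any component, so that only its norm matters, in the spirit of the lemma of Brezis and Lieb (1983). We cover the first part by a perceptron tree and replace the second by a precomputed vector.

*Proof.* All constants depend only on $p$. Absolute values, maxima, minima ($\wedge$), and inequalities of vectors are taken coordinatewise. Put
$$\alpha=\min\{1,p-1\},\qquad\gamma=c_p\,\eta^{p/\alpha},\qquad b=\lceil\gamma^{-p}\rceil,\qquad m=\lceil2b^2H\rceil,$$
where $c_p>0$ is sufficiently small. If $n<b^2m$, the grid of Lemma 4 is a net of the required size. So assume $n\ge b^2m$.

**Step 1: an additive form of the distances.** For $0\le k\le K$, let $s_k=\max\{1,\|w_k\|\}$ and $\omega_k=|w_k|/s_k$, so that $\|\omega_k\|\le1$. Define
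$$f_{ki}(t)=s_k^{1-p}\big(|t-w_{ki}|^p-|w_{ki}|^p\big),\qquad F_k(z)=\sum_if_{ki}(z_i).$$
Then $F_k$ is additive on vectors with disjoint supports, and
$$|f_{ki}'(t)|\le p(|t|+\omega_{ki})^{p-1}.\tag{6}$$
For $\|z\|\le1$ and any $z'$, we claim that
$$|F_k(z)-F_k(z')|\le\xi\le1\quad\Longrightarrow\quad|d_k(z)-d_k(z')|\le2^p\xi^{1/p}.\tag{7}$$
Write $D=d_k(z)$ and $D'=d_k(z')$, so that $|D^p-D'^p|\le\xi s_k^{p-1}$. If $s_k\le2$, use $|D-D'|^p\le|D^p-D'^p|$. If $s_k>2$, use $D\ge s_k/2$ and $D^{p-1}|D-D'|\le|D^p-D'^p|$. Both cases give (7).

**Step 2: hidden vectors.** Call $v$ *hidden* if $\|v\|\le1$ and $\||v|\wedge\omega_k\|\le2\gamma$ for all $k$. We claim that every hidden vector satisfies
$$F_k(v)=s_k^{1-p}\|v\|^p+O(\gamma^\alpha).\tag{8}$$
The function $\psi(t)=\operatorname{sgn}(t)|t|^{p-1}$ obeys
$$|\psi(t-w)-\psi(t)|\le C|w|^\alpha(|t|+|w|)^{p-1-\alpha}.$$
This is Hölder continuity for $p\le2$ and the mean value theorem for $p\ge2$. Integrating from $0$ to $t$ and using $s_k\ge1$, we obtain
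$$\big|f_{ki}(t)-s_k^{1-p}|t|^p\big|\le C'|t|\,\omega_{ki}^\alpha(|t|+\omega_{ki})^{p-1-\alpha}\le C'(|t|\wedge\omega_{ki})^\alpha(|t|+\omega_{ki})^{p-\alpha}.$$
By Hölder's inequality, the sum over $i$ at $t=v_i$ is at most $C'(2\gamma)^\alpha2^{p-\alpha}$. This proves (8).

Next, we construct hidden unit vectors. Choose $b$ disjoint blocks of $bm$ coordinates, and divide each block into $m$ groups of size $b$. In a given block, pick one coordinate uniformly from each group and give it the value $m^{-1/p}$. This defines a random unit vector $v$.

The quantity $\|v\wedge\omega_k\|^p$ is a sum of $m$ independent terms in $[0,1/m]$, and its mean is at most $\|\omega_k\|^p/b\le1/b$. Lemma 5(a) with $V=1/m$ finds an outcome in which all these sums are at most $2/b\le(2\gamma)^p$. Hence each block $j$ supports a computable hidden unit vector $v^{(j)}$.

**Step 3: splitting a perturbation.** Let $\|z\|\le1$, and start with $u=0$ and $v=z$. While some $k$ has $\||v|\wedge\omega_k\|>2\gamma$, move the coordinates in
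$$T=\{i:|v_i|\le\omega_{ki}/\gamma\}$$
from $v$ to $u$. Outside $T$, we have $\omega_{ki}<\gamma|v_i|$, so that part of $|v|\wedge\omega_k$ has norm at most $\gamma$. Therefore $\|v_T\|>\gamma$, and $\|v\|^p$ drops by more than $\gamma^p$. The process stops after at most $b$ steps.

Let $J$ be the set of indices $k$ that were used. Then $z=u+v$ with disjoint supports, $v$ is hidden, and
$$|u|\le a^J:=\gamma^{-1}\max_{k\in J}\omega_k,\qquad|J|\le b,\qquad\|a^J\|^p\le b^2,\tag{9}$$
where $a^\emptyset=0$.

**Step 4: covering a box.** Let $a\ge0$ with $\|a\|^p\le b^2$. We list $K^{\gamma^{-O(1)}}$ points of the box $\{|u|\le a\}$ such that each $u$ in the box has a listed $u'$ with
$$|F_k(u)-F_k(u')|=O(\gamma)\quad\text{for all }k.\tag{10}$$
Ignore the coordinates with $a_i=0$. Put $\pi_i=a_i^p/b^2$ and $\Gamma=p(2/\gamma)^{p-1}b^2$, and note that $\sum_i\pi_i\le1$. For $t\in[-1,1]$, let $\tilde f_{ki}(t)=f_{ki}(a_it)$ if $\omega_{ki}\le a_i/\gamma$, and $\tilde f_{ki}(t)=0$ otherwise.

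By (6), the discarded terms contribute at most $\sum_ip\gamma\omega_{ki}(2\omega_{ki})^{p-1}=O(\gamma)$ in absolute value. Also by (6), $\tilde f_{ki}$ is $\Gamma\pi_i$-Lipschitz, and hence $|\tilde f_{ki}|\le\Gamma\pi_i$. At an additional error of $\gamma$, we may therefore assume that each $t_i=u_i/a_i$ lies in
$$\Sigma=\{j/N:j\in\mathbb Z,\ |j|\le N\},\qquad N=\lceil\Gamma/\gamma\rceil .$$

Let $\tau=\gamma^2/(2\Gamma^2H)$. Fewer than $1/\tau$ coordinates have $\pi_i>\tau$. We enumerate their values, which gives at most $|\Sigma|^{1/\tau}=K^{\gamma^{-O(1)}}$ choices.

Let $I$ be the set of remaining coordinates. Let $\mathcal P$ be the convex set of families $\mu=(\mu_i)_{i\in I}$ of probability distributions on $\Sigma$. We use the inner product
$$\langle\mu,\mu'\rangle_\pi=\sum_{i\in I}\pi_i\sum_{t\in\Sigma}\mu_i(t)\mu_i'(t),$$
in which $\mathcal P$ has squared diameter at most $2$. The vector $\phi_k=(\tilde f_{ki}(t)/\pi_i)_{i,t}$ has squared norm at most $G:=|\Sigma|\Gamma^2$, and
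$$\langle\mu,\phi_k\rangle_\pi=\sum_{i\in I}\mathbb E_{\mu_i}\tilde f_{ki}.$$

Build a tree of depth $\lceil2G/\gamma^2\rceil$ rooted at any point of $\mathcal P$. The children of $\mu$ are the projections of $\mu\pm(\gamma/G)\phi_k$ onto $\mathcal P$, for $0\le k\le K$. Each projection is computed separately on each simplex. The tree has $K^{\gamma^{-O(1)}}$ nodes.

Let $\mu^*$ consist of the point masses at the $t_i$. If $|\langle\mu^*-\mu,\phi_k\rangle_\pi|>\gamma$ for some $k$, then passing to one of the children reduces the squared distance to $\mu^*$ by more than $\gamma^2/G$. Hence some node $\mu$ has $|\langle\mu^*-\mu,\phi_k\rangle_\pi|\le\gamma$ for all $k$.

Round every node to values in $\Sigma^I$ by Lemma 5(a). We may take $V=\Gamma^2\tau$, so the rounding error is at most $\gamma$. Combining the rounded nodes with the enumerated values gives (10).

**Step 5: the net.** For each block $j$ and each $J$ with $|J|\le b$, set $a^J$ to zero on block $j$ and apply Step 4. Output all points
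$$u'+t\,v^{(j)},\qquad u'\text{ listed},\quad t\ge0,\quad t^p\in\gamma\mathbb Z\cap[0,1].$$
These are $K^{\gamma^{-O(1)}}$ points.

Let $\|z\|\le1$. On some block $j$, the restriction of $z$ has norm at most $b^{-1/p}\le\gamma$. Setting it to zero gives a point $\bar z$ and changes each distance by at most $\gamma$.

Split $\bar z=u+v$ by Step 3. Choose $u'$ according to (10), and choose $t$ with $|t^p-\|v\|^p|\le\gamma$. The vectors $u'$ and $tv^{(j)}$ have disjoint supports, and $tv^{(j)}$ is hidden. By (8) and (10),
$$F_k(\bar z)-F_k(u'+tv^{(j)})=\big[F_k(u)-F_k(u')\big]+\big[F_k(v)-F_k(tv^{(j)})\big]=O(\gamma^\alpha).$$
By (7), the total distance error is $\gamma+O(\gamma^{\alpha/p})$, which is at most $\eta$ for small $c_p$. ∎

### B.4 Nets for the $\ell_1$ distance

**Lemma 8.** *For $\ell_1$, an $(r,\eta)$-net can be computed in time $(n/\eta)^{O(\eta^{-2}\log K)}\mathrm{poly}(L)$.*

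*Proof.* We use Maurey's sampling argument (Pisier 1981). Put $\gamma=\eta/5$, $\tau=\gamma^2/H$, and $f_{ki}(t)=|t-w_{ki}|-|w_{ki}|$, so that $|f_{ki}(t)|\le|t|$.

Given $\|z\|\le1$, round its coordinates toward zero into $\Sigma=(\gamma/n)\mathbb Z\cap[-1,1]$. This costs at most $\gamma$. Fewer than $1/\tau$ coordinates have $|z_i|>\tau$. Guess them and their values, and let $I$ be the set of the other coordinates.

The vector $\theta=(\sum_{i\in I}f_{ki}(z_i))_k$ is a convex combination of $0$ and the $O(n^2/\gamma)$ vectors
$$\big(f_{ki}(t)/|t|\big)_k\in[-1,1]^{K+1},\qquad i\le n,\quad t\in\Sigma\setminus\{0\}.$$
By Lemma 5(a), some average $\hat\theta$ of $\lceil2/\tau\rceil$ of these vectors satisfies $\|\theta-\hat\theta\|_\infty\le\gamma$. Guess $\hat\theta$ as well.

For each guess, use linear programming to search for distributions of variables $Z_i$ on $\Sigma\cap[-\tau,\tau]$, $i\in I$, such that
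$$\sum_{i\in I}\mathbb E|Z_i|\le1,\qquad\Big|\sum_{i\in I}\mathbb Ef_{ki}(Z_i)-\hat\theta_k\Big|\le\gamma\quad\text{for all }k.$$
If a solution exists, round it by Lemma 5(b), with error at most $2\gamma$, and output it together with the guessed coordinates.

For the correct guess, the point masses at the $z_i$ are feasible. The output then has total error at most $\gamma+\gamma+\gamma+2\gamma=\eta$. There are $(n/\gamma)^{O(1/\tau)}$ guesses. ∎

### B.5 Proof of Theorem 2

Put $\eta=\varepsilon/(4\lambda)$. For $0\le j\le\lceil\log_2\lambda\rceil$, compute an $(r_j,\eta)$-net with $r_j=2^j\Delta(x)$ by Lemma 6, 7, or 8. Let $U$ be the minimum of $\|z-x\|+\lambda\Delta(z)$ over all net points. Clearly $U\ge\rho_\lambda$.

By Theorem 1, some $j$ satisfies $\rho_\lambda\le r_j\le2\rho_\lambda$. The minimizer of (4) lies within $r_j$ of $x$. Its representative in the net and the first inequality of (3) give
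$$U\le\rho_\lambda+(1+\lambda)\eta r_j\le(1+\varepsilon)\rho_\lambda .$$
Return $R=\max\{\Delta(x),\,U/(1+\varepsilon)\}$ and a net point that attains $U$. Then $\rho_\lambda/(1+\varepsilon)\le R\le\rho_\lambda\le\rho^*$ and $U\le(1+\varepsilon)R$. ∎

## Appendix C: Derivation of the Hardness Results

We reduce from 3SAT and from the following two problems.

**Gap 3SAT.** A formula has $n$ variables, three literals per clause (repetitions allowed), and at most $D$ occurrences of each variable. It is either satisfiable, or every assignment violates at least $\xi n$ clauses. Deciding which case holds is NP-hard for suitable constants $D$ and $\xi>0$ (Papadimitriou and Yannakakis 1991; Arora et al. 1998). Gap-ETH, in its bounded-occurrence form, asserts that for some $D$ and $\xi,c_0>0$ this cannot be done in time $O(2^{c_0n})$ (Dinur 2016; Manurangsi and Raghavendra 2017).

**Gap binary CSP.** Under ETH, there is a $\xi\in(0,1)$ with the following property (Guruswami et al. 2024, Theorem 1.2). For no computable $f$ can an algorithm with running time $f(k)\,\mathrm{poly}(\text{input length})$ distinguish satisfiable binary CSPs with $k$ variables from those in which every assignment violates at least a $\xi$ fraction of the constraints.

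### C.1 From a union of balls to a CBC

For a family of balls with centers $w_k$ and radii $\tau_k>0$, define the *depth* of a point by
$$\operatorname{dep}(z)=\max_k\big(\tau_k-\|z-w_k\|\big).$$

**Lemma 9.** *Let $0<\eta\le1$ and $(\lambda-1)\eta>\varepsilon$. Consider $K-1$ balls in $\ell_p$, one of which is the unit ball around $0$. One can efficiently construct a two-class CBC with $K$ components, $\nu=1$, and positive reasoning only that classifies $x=0$ correctly. Every $(\lambda,\varepsilon)$-certificate $R$ for it satisfies*

*(i) $R\le1$, if $\operatorname{dep}(z)\le0$ for some $\|z\|\le1$;*

*(ii) $R>1$, if $\operatorname{dep}(z)\ge\eta$ for all $\|z\|\le1+2\varepsilon$.*

*Proof.* Put $\zeta=((\lambda-1)\eta-\varepsilon)/(2\lambda)$, which lies in $(0,1/2)$. Choose integers $T\ge\max\{1+2\varepsilon,\max_k\tau_k\}$ and $\Lambda\ge T(2+\ln K)/\zeta$.

Use the centers as components, with $\sigma_k=\tau_k/\Lambda$, and let $p_y$ be the average of their detection probabilities. Let $p_c$ be the detection probability of one more component $w_K=2T(\Lambda-1)e_1$ with $\sigma_K=2T$. The point $w_K$ is misclassified, so $\rho^*$ is finite.

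If $\|z\|\le T$ and $\|s-d(z)\|_\infty\le T$, then
$$e^{-\Lambda}\le\varphi_K(s_K)\le e^{2-\Lambda}.$$
In case (i), this gives $p_y(z)\le e^{-\Lambda}\le p_c(z)$, so $R\le\rho^*\le1$.

If such a profile $s$ lies in $\mathcal M$, then $\varphi_k(s_k)\le Ke^{2-\Lambda}$ for all $k<K$. This implies $s_k\ge\tau_k-\zeta$. Since $\operatorname{dep}(z)\le T$, we conclude that
$$\Delta(z)\ge\operatorname{dep}(z)-\zeta\qquad\text{for }\|z\|\le T.$$
In particular, $\Delta(0)\ge1/2$.

In case (ii), every $\|z\|\le1+2\varepsilon$ has depth at least $\max\{1-\|z\|,\eta\}$. Hence
$$\|z\|+\lambda\Delta(z)\ge1+(\lambda-1)\eta-\lambda\zeta>1+\varepsilon .$$
For all other $z$, the objective exceeds $1+2\varepsilon$. Thus $\rho_\lambda>1+\varepsilon$ and $R>1$. ∎

### C.2 Proof of Theorem 3(a)

Take a 3SAT formula without tautological clauses and an integer $M\ge1+2\varepsilon$. Besides the unit ball, use one ball of radius $M+1$ for each clause. Its center is $-M$ on the variables that occur positively in the clause, $+M$ on those that occur negatively, and $0$ elsewhere.

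A satisfying assignment $z\in\{\pm1\}^n$ has distance at least $M+1$ from every clause center, so $\operatorname{dep}(z)\le0$.

Suppose that the formula is unsatisfiable and $\|z\|_\infty\le M$. The signs of $z$ falsify some clause, and $z$ is within $M$ of its center. So $\operatorname{dep}(z)\ge1$. Lemma 9 with $\eta=1$ completes the proof. ∎

### C.3 Proof of Theorem 3(b) and (c)

Lower bounds with an inverse square of the margin in the exponent are known for learning halfspaces (Diakonikolas, Kane, and Manurangsi 2019). Here we obtain the margin by combining linear constraints within blocks.

**A linear system.** Given a Gap 3SAT formula, write literals as $\pm X_i$. Let $AX\le\mathbf1$ consist of the inequalities $\pm X_i\le1$ and, for each clause, the inequality that minus the sum of its literals is at most $1$. A satisfying assignment in $\{\pm1\}^n$ solves this system.

The matrix $A$ has $m=O(n)$ rows. Its rows have $\ell_1$ norm at most $3$ and its columns at most $D+2$, so its operator norm is at most $C_0=\sqrt{3(D+2)}$. Put $V(X)=\|(AX-\mathbf1)_+\|$, which is $C_0$-Lipschitz. Fix $c\in(0,1/2)$ with $c+3C_0\sqrt c<2\sqrt\xi$. In the unsatisfiable case, we claim that
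$$\|X\|\ge(1-c)\sqrt n\quad\Longrightarrow\quad V(X)\ge c\sqrt n.\tag{11}$$

Suppose not. Let $Y$ be $X$ clipped to $[-1,1]^n$, and let $S\in\{\pm1\}^n$ be its sign vector. Then $\|X-Y\|\le V(X)<c\sqrt n$, so $\|Y\|\ge(1-2c)\sqrt n$ and
$$\|S-Y\|^2\le\sum_i(1-Y_i^2)\le4cn.$$
Thus $\|S-X\|\le3\sqrt{cn}$, and $V(S)<(c+3C_0\sqrt c)\sqrt n<2\sqrt{\xi n}$. But each clause violated by $S$ contributes $4$ to $V(S)^2$, a contradiction.

**Combining rows.** Split the rows into $B$ blocks of size at most $\lceil m/B\rceil$. For each block, take the Euclidean grid of Lemma 4 with accuracy $1/2$ on its coordinates. For each grid point $\theta\ge0$ with $A^{\mathsf T}\theta\ne0$, form the halfspace
$$\mathcal H_\theta=\{z:\langle\theta,\sqrt nAz-\mathbf1\rangle\ge0\}.$$
There are $B\,2^{O(\lceil m/B\rceil)}$ halfspaces. If $S$ is a satisfying assignment, the unit vector $S/\sqrt n$ is in the interior of none of them.

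Put $\eta=c/(4C_0\sqrt B)$, and consider the unsatisfiable case. If $\|z\|\le1-c$, then $z$ has depth at least $c\ge\eta$ in the unit ball. Otherwise, by (11), the restriction $v$ of $(\sqrt nAz-\mathbf1)_+$ to some block has norm at least $c\sqrt{n/B}$.

Round $v/\|v\|$ toward zero to a grid point $\theta$. Its support is contained in that of $v$, so
$$\langle\theta,\sqrt nAz-\mathbf1\rangle=\langle\theta,v\rangle\ge\|v\|/2.$$
This forces $A^{\mathsf T}\theta\neq0$. Since $\|A^{\mathsf T}\theta\|\le C_0$, the point $z$ lies in $\mathcal H_\theta$ at distance at least $2\eta$ from the boundary.

**Replacing halfspaces by balls.** Write $\mathcal H_\theta=\{z:\langle e,z\rangle\ge h\}$ with $\|e\|=1$ and $h\ge0$. Put $T_0=1+2\varepsilon$ and $M=T_0+T_0^2/\eta$. The ball of radius $M$ around $w=(h+M)e$ is contained in $\mathcal H_\theta$. If $\|z\|\le T_0$ and $t=\langle e,z\rangle-h\ge0$, then $t\le T_0$ and
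$$\|z-w\|\le\sqrt{(M-t)^2+T_0^2}\le M-t+\eta/2 .$$
Passing to a slightly smaller ball with rational data loses at most another $\eta/2$ in depth. Together with the unit ball, these balls satisfy case (i) of Lemma 9 for satisfiable formulas and case (ii) for unsatisfiable ones.

**Part (b).** Take $B=\lfloor(cE/(16C_0))^2\rfloor$. Since $\lambda\ge2$, we have $(\lambda-1)\eta\ge2\varepsilon$. For fixed $\lambda$ and $\varepsilon$ and large $n$, the size and construction time of the CBC are at most $2^{C_1n/B}$, where $C_1$ depends only on $D$. If $E_0$ is large and $c_1$ is small, an algorithm with running time $O(L^{c_1E^2})$ therefore decides Gap 3SAT in time $O(2^{c_0n})$.

**Part (c).** Fix any $\varepsilon>0$, and take $B=m$ and $\lambda=\lceil1+2\varepsilon/\eta\rceil$. The construction is then polynomial. Every number in $[\rho^*/(1+\varepsilon),\rho^*]$ is a $(\lambda,\varepsilon)$-certificate and thus decides Gap 3SAT. ∎

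### C.4 Proof of Theorem 3(d)

Take a gap binary CSP with $k$ variables, none of them isolated. Merge parallel constraints into their conjunction, weighted by multiplicity. This leaves at most $k^2$ constraints $j$, with weights $\pi_j$ that sum to $1$. In the unsatisfiable case, every assignment violates weight at least $\xi$. We may assume that each constraint allows some pair of values. Denote its variables by $v(j,1)$ and $v(j,2)$. Embed the alphabet $\Sigma$ in $\mathbb F_2^l$ with $2^l\le2|\Sigma|$.

**The coordinates.** The coordinates form groups $G$ with masses $\mu_G$:

- Constraint $j$ has one coordinate for each allowed pair, and mass $\mu_j=\pi_j/3$.
- Variable $v$ has one coordinate for each symbol, and mass $\mu_v=\sum_{j\ni v}\mu_j$.

The total mass is $1$. A *selection* is a vector that puts the mass of each group on a single coordinate of that group.

**The balls.** For $S\in\{\pm1\}^n$ and $|h|\le1$, the $\ell_1$ ball with center $2S$ and radius $2n-h$ gives every $\|z\|_\infty\le2$ the depth $\langle S,z\rangle-h$. Besides the unit ball, we use three kinds of balls.

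1. For each $S$ that is constant on every group, take $h=\sum_GS_G\mu_G$. This tests the group masses, as in the game of Althöfer (1994).
2. For each character $\chi$ of $\mathbb F_2^l$, each $\beta\in\{\pm1\}^k$, and each $\iota\in\{1,2\}$, take $h=1/3$ and
$$S_{v,a}=\beta_v\chi(a),\qquad S_{j,(a_1,a_2)}=-\beta_{v(j,\iota)}\chi(a_\iota).$$
3. Take the center $w$ with $w_i=\mu_G/2$ for $i\in G$, and the radius $\|w\|_1$. The depth in this ball is $\sum_i\big(z_i-2(z_i-w_i)_+\big)$.

There are $2^{O(k^2)}|\Sigma|$ balls in total.

**The satisfiable case.** Consider the selection given by a satisfying assignment. It has depth $0$ in the unit ball and in the balls of kinds 1 and 3. For kind 2, the terms at position $\iota$ cancel, which leaves $\langle S,z\rangle\le\sum_j\mu_j=1/3$. Hence $\operatorname{dep}(z)\le0$.

**The unsatisfiable case.** Put $\eta=\xi/72$. Suppose that $\|z\|_1\le1+\eta$ and $\operatorname{dep}(z)<\eta$. The balls of kind 1 give
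$$\sum_G\Big|\sum_{i\in G}z_i-\mu_G\Big|<\eta.$$
So $\sum_iz_i>1-\eta$, and the negative part of $z$ has norm at most $\eta$. Removing that part and correcting the group masses gives a vector $z'\ge0$ with the exact masses and $\|z-z'\|_1\le3\eta$. The depth is 1-Lipschitz, so $\operatorname{dep}(z')<4\eta$.

Let $t_G$ be the largest coordinate of $z'$ in group $G$. At most one coordinate of the group exceeds $\mu_G/2$. The group therefore contributes
$$\mu_G-2(t_G-\mu_G/2)_+\ge\mu_G-t_G$$
to the depth of kind 3. Hence the selection $z''$ of the largest coordinates satisfies $\|z'-z''\|_1=2\sum_G(\mu_G-t_G)<8\eta$, and $\operatorname{dep}(z'')<12\eta$.

The variable groups of $z''$ define an assignment $(a_v)$, which violates constraints of total mass at least $\xi/3$. For each of them, the selected pair differs from the assignment in some position. So for some $\iota$, constraints of mass at least $\xi/6$ differ in position $\iota$. A random character separates two distinct symbols with probability $1/2$, so some $\chi$ separates the symbols on mass at least $\xi/12$.

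With $\beta_v=\chi(a_v)$, the corresponding ball of kind 2 gives
$$\operatorname{dep}(z'')\ge\frac23-\Big(\frac13-2\cdot\frac{\xi}{12}\Big)-\frac13=\frac\xi6=12\eta,$$
a contradiction.

Thus Lemma 9 applies with $\lambda=2$ and $\varepsilon_0=\eta/2$. A polynomial-time certificate would decide the gap CSP in time $2^{O(k^2)}\mathrm{poly}(\text{input length})$, which contradicts ETH. ∎
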